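# Error Bounds for Mathematical Programs with Equilibrium Constraints via Standard Constraint Systems: Weaker Constraint Qualifications and a Threshold at Order One Half

Claude

*Autonomous unpublished manuscript*

**Abstract**

To a feasible point of a Mathematical Program with Equilibrium Constraints (MPEC) having $k$ bi-active pairs we attach $3^k$ ordinary systems of equalities and inequalities, called M-systems. For continuously differentiable data, we prove that local error bounds for the M-systems imply a local error bound for the MPEC. The loss in the constant is arbitrarily small, and strict complementarity is not needed. This gives two Constraint Qualifications (CQs) that are strictly weaker than the MPEC-CRSC of Ramos, are locally preserved and imply the error bound property. For data with locally Lipschitz gradients, the implication holds for Hölder error bounds of every order $\gamma\in(1/2,1]$ and fails for every $\gamma\le 1/2$. For the same class of data, we determine all finite families of polyhedral cones whose error bounds of order $\gamma$ imply one for a given finite union of polyhedral cones, whatever the side constraints. There are three different answers, according to whether $\gamma$ is above, equal to or below $1/2$.

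## 1 Introduction

A local error bound estimates the distance to the feasible set by the violation of the constraints. For Mathematical Programs with Equilibrium Constraints (MPECs), see [1], it yields exact penalization and the Mordukhovich stationarity (M-stationarity) of local minimizers [2]. For standard systems of equalities and inequalities, many Constraint Qualifications (CQs) guarantee such a bound. Among them are the Relaxed Constant Positive Linear Dependence (RCPLD) [3], the Constant Rank of the Subspace Component (CRSC) [4, 5] and quasinormality [6].

These results have been carried over to MPECs one CQ at a time. Conditions of pseudonormality and quasinormality type are treated in [7, 8, 9, 10]. The results of RCPLD type in [5, 11] need strict complementarity or a strengthened CQ. Ramos [12] introduced MPEC-CRSC, which is weaker than MPEC-RCPLD. He proved that it implies the error bound property under strict complementarity, and that the stronger MPEC-RNNAMCQ implies it in general. A second approach splits the feasible set into branches and requires an error bound on each of them; see Liang and Ye [13] and Xu and Ye [14]. The latter authors point out that no proof was available under RCPLD alone. The branchwise approach has the drawback that a branch may be degenerate when the union of the branches is not.

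Here we replace the branches by other standard systems, the *M-systems*. In an M-system, each bi-active pair $0\le H_i\perp G_i\ge0$ becomes one of
$$H_i=0,\qquad G_i=0,\qquad H_i\ge0\ \text{ and }\ G_i\ge 0 .$$
A solution of an M-system need not be feasible for the MPEC. Nevertheless, for $C^1$ data, error bounds for all M-systems imply an error bound for the MPEC (Theorem 5.2). Thus every standard CQ that implies the error bound property has an MPEC version that does so without strict complementarity. We obtain in this way two CQs, MPEC-MCRSC and MPEC-MEB. Both are strictly weaker than MPEC-CRSC, and both can hold when MPEC-quasinormality and the branchwise approach fail. Theorems 5.3 and 5.4 of [12] are special cases.

We then ask which finite families of standard systems can play this role. Theorem 5.4 gives the complete answer for unions of polyhedral cones, data with locally Lipschitz gradients, arbitrary side constraints and every Hölder order $\gamma\in(0,1]$. For $\gamma>1/2$, the family must cover the graph of the regular normal cone. For $\gamma=1/2$, it must satisfy a condition on convex sections. For $\gamma<1/2$, it must contain a decomposition into pieces, so only the branchwise approach survives.

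Section 2 fixes the notation and states the results that we quote. Section 3 defines the new CQs and proves that they are locally preserved. Section 4 compares them with earlier CQs. Section 5 contains the error bound theorems, and Section 6 concludes. Two longer proofs are given in the appendix.

## 2 Preliminaries and basic assumptions

Norms and distances are Euclidean, and $\mathbb B(x,\eta)$ is a closed ball. A mapping is $C^{1,1}$ if its Jacobian is locally Lipschitz. We write $\widehat N_D(z)$ and $N_D(z)$ for the regular and the limiting normal cone to a closed set $D$ at $z\in D$. Both commute with Cartesian products and reduce to the usual normal cone when $D$ is convex. If $z$ is a projection of $w$ onto $D$, then $w-z\in\widehat N_D(z)$. See [15, Chapter 6] for these facts. Polyhedral cones are always convex.

We study the problem
$$\text{Minimize } f(x)\quad\text{subject to}\quad g(x)\le0,\quad h(x)=0,\quad 0\le H_i(x)\perp G_i(x)\ge0\quad(i=1,\dots,m),\tag{1}$$
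where $g:\mathbb R^n\to\mathbb R^p$, $h:\mathbb R^n\to\mathbb R^q$ and all functions are $C^1$. Its feasible set is $\Omega=F^{-1}(\Lambda)$, where
$$F:=(g,h,(H_1,G_1),\dots,(H_m,G_m)),\qquad \Lambda:=\mathbb R^p_-\times\{0\}^q\times\mathcal C^m,\qquad \mathcal C:=\{(a,b)\in\mathbb R^2_+:ab=0\}.$$
For $x\in\Omega$, put $A(x):=\{j:g_j(x)=0\}$ and
$$\mathcal I(x):=\{i:H_i(x)=0<G_i(x)\},\quad \mathcal J(x):=\{i:H_i(x)=G_i(x)=0\},\quad \mathcal K(x):=\{i:H_i(x)>0=G_i(x)\}.$$
Strict complementarity means that the bi-active set $\mathcal J(x)$ is empty. The point $x$ is M-stationary if $-\nabla f(x)\in\nabla F(x)^\top N_\Lambda(F(x))$.

**Definition 2.1.** Let $D$ be closed, $\Phi(x^*)\in D$, $\gamma\in(0,1]$ and $\kappa>0$. The system $\Phi(x)\in D$ has an *error bound of order $\gamma$ with constant $\kappa$* at $x^*$ if
$$\operatorname{dist}(x,\Phi^{-1}(D))\le\kappa\operatorname{dist}(\Phi(x),D)^\gamma\quad\text{for all $x$ near }x^*.$$
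We call $\operatorname{dist}(\Phi(x),D)$ the *residual*. The *error bound property* is the existence of an error bound of order $1$.

Consider a *standard system* $c_i(x)=0$ $(i\in\mathcal E)$, $c_j(x)\le0$ $(j\in\mathcal P)$ with $C^1$ data. Let $x^*$ be a solution with active set $A\subset\mathcal P$, and define
$$K(x):=\operatorname{span}\{\nabla c_i(x)\}_{i\in\mathcal E}+\operatorname{cone}\{\nabla c_j(x)\}_{j\in A},\qquad S:=\mathcal E\cup\{j\in A:-\nabla c_j(x^*)\in K(x^*)\}.\tag{2}$$
We use three CQs at $x^*$.

- *CRSC* holds if $\{\nabla c_i(x)\}_{i\in S}$ has constant rank near $x^*$.
- *RCPLD* holds if $\{\nabla c_i(x)\}_{i\in\mathcal E}$ has constant rank near $x^*$ and the following is true for a set $B\subset\mathcal E$ indexing a basis of its span at $x^*$. If $T\subset A$ and $\{\nabla c_i(x^*)\}_{i\in B\cup T}$ satisfies a nontrivial linear relation with nonnegative coefficients on $T$, then $\{\nabla c_i(x)\}_{i\in B\cup T}$ is linearly dependent for all $x$ near $x^*$.
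- *Quasinormality* holds if there are no sequence $x^k\to x^*$ and nonzero $(\lambda_i)_{i\in\mathcal E\cup A}$, nonnegative on $A$, such that $\sum_i\lambda_i\nabla c_i(x^*)=0$ and $\lambda_ic_i(x^k)>0$ for all $k$ whenever $\lambda_i\ne0$.

**Proposition 2.1.** *The following statements hold for a standard system with $C^1$ data.*

*(a) The Mangasarian–Fromovitz CQ (MFCQ) implies RCPLD, and RCPLD implies CRSC [3, 4].*

*(b) If CRSC holds at $x^*$, it holds at all solutions near $x^*$ [4].*

*(c) CRSC implies the error bound property [5]. So does quasinormality; see [6], and [9] for $C^1$ data.*

*(d) CRSC at $x^*$ implies $\limsup_{x\to x^*}K(x)\subset K(x^*)$ [4, 16].*

We now recall MPEC-CRSC. For $x^*\in\Omega$, let $A_-(x^*)$ consist of the indices $j\in A(x^*)$ such that $-\nabla g_j(x^*)$ belongs to
$$\operatorname{cone}\{\nabla g_l(x^*)\}_{l\in A(x^*)}+\operatorname{span}\big(\{\nabla h_l(x^*)\}_{l\le q}\cup\{\nabla H_i(x^*)\}_{i\in\mathcal I(x^*)}\cup\{\nabla G_i(x^*)\}_{i\in\mathcal K(x^*)}\big).$$
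Let $\mathcal S_0$ be the family of functions $g_j$ $(j\in A_-(x^*))$, $h_l$ $(l\le q)$, $H_i$ $(i\in\mathcal I(x^*))$ and $G_i$ $(i\in\mathcal K(x^*))$. Let $\mathcal S_1$ be the family of functions $g_j$ $(j\in A(x^*)\setminus A_-(x^*))$ and $-H_i,-G_i$ $(i\in\mathcal J(x^*))$.

**Definition 2.2** ([12, Definition 3.1]). Let $\mathcal B\subset\mathcal S_0$ be a subfamily whose gradients at $x^*$ form a basis for the span of those of $\mathcal S_0$. *MPEC-CRSC* holds at $x^*$ if the next two conditions are satisfied.

(H1) The gradients of $\mathcal S_0$ have constant rank near $x^*$.

(H2) Let $\mathcal T\subset\mathcal S_1$. Suppose that the gradients of $\mathcal B\cup\mathcal T$ at $x^*$ satisfy a nontrivial linear relation in which the $g_j\in\mathcal T$ have nonnegative coefficients and, for each $i\in\mathcal J(x^*)$, the coefficients $u_i,v_i$ of $-H_i,-G_i$ (zero if absent) satisfy $u_iv_i=0$ or $u_i,v_i>0$. Then these gradients are linearly dependent at all points near $x^*$.

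Both MPEC-RCPLD and MPEC-RNNAMCQ imply MPEC-CRSC [12]. Finally, *MPEC-quasinormality* [7, 8] holds at $x^*$ if there are no sequence $x^k\to x^*$ and nonzero $\lambda\in N_\Lambda(F(x^*))$ such that $\nabla F(x^*)^\top\lambda=0$ and $\lambda_lF_l(x^k)>0$ for all $k$ and all nonzero scalar components $\lambda_l$.

## 3 New Constraint Qualifications based on M-systems

Put $\mathcal C_1:=\{0\}\times\mathbb R$, $\mathcal C_2:=\mathbb R\times\{0\}$ and $\mathcal C_3:=\mathbb R_+^2$. For $\sigma\in\{1,2,3\}^m$ and $x^*\in\Omega$, define
$$\Gamma_\sigma:=\mathbb R^p_-\times\{0\}^q\times\prod_{i=1}^m\mathcal C_{\sigma_i},\qquad \Sigma(x^*):=\{\sigma:\ \sigma_i=1\text{ on }\mathcal I(x^*),\ \sigma_i=2\text{ on }\mathcal K(x^*)\}.$$
The *M-systems at $x^*$* are the $3^{|\mathcal J(x^*)|}$ systems $F(x)\in\Gamma_\sigma$ with $\sigma\in\Sigma(x^*)$. Each of them is a standard system solved by $x^*$. The name is explained by part (b) of the next lemma.

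**Lemma 3.1.** *Let $x^*\in\Omega$. For all $z\in\Lambda$ near $F(x^*)$:*

*(a) there is $\sigma\in\Sigma(x^*)$ with $z\in\Gamma_\sigma$ and $\widehat N_\Lambda(z)=N_{\Gamma_\sigma}(z)$;*

*(b) $N_\Lambda(z)\subset N_\Lambda(F(x^*))=\bigcup_{\sigma\in\Sigma(x^*)}N_{\Gamma_\sigma}(F(x^*))$.*

*Proof.* The regular normal cone to $\mathcal C$ is $\mathbb R\times\{0\}$ at $(0,b)$ with $b>0$, it is $\{0\}\times\mathbb R$ at $(a,0)$ with $a>0$, and it is $\mathbb R^2_-$ at the origin. These are the normal cones at the same points to $\mathcal C_1$, $\mathcal C_2$ and $\mathcal C_3$, respectively. Choose $\sigma_i$ accordingly for the $i$-th pair of $z$. Nonzero coordinates of $F(x^*)$ remain nonzero in $z$, so $\sigma\in\Sigma(x^*)$. This proves (a).

The limiting normal cone to $\mathcal C$ at the origin is the union of the three cones above. At other points it equals the regular one. Taking products gives (b). □

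**Definition 3.1.** Let $x^*\in\Omega$.

a) *MPEC-MCRSC* holds at $x^*$ if every M-system at $x^*$ satisfies CRSC at $x^*$.

b) *MPEC-MEB* holds at $x^*$ if every M-system at $x^*$ has the error bound property at $x^*$.

By Proposition 2.1(c), MPEC-MCRSC implies MPEC-MEB. The converse fails already for $m=0$, as the system $x_1=0$, $x_1x_2=0$ shows at the origin.

*Remark 1.* MPEC-MCRSC requires constant rank of one family of gradients for each M-system. Unlike (H2), it imposes nothing on the dependent subfamilies of that family.

A condition has the *local preservation property* if the set of feasible points where it holds is open in $\Omega$.

**Theorem 3.2.** *MPEC-MCRSC and MPEC-MEB have the local preservation property.*

*Proof.* For $y\in\Omega$ near $x^*$ we have $\mathcal I(x^*)\subset\mathcal I(y)$ and $\mathcal K(x^*)\subset\mathcal K(y)$. Hence $\Sigma(y)\subset\Sigma(x^*)$, so every M-system at $y$ is an M-system at $x^*$ that is solved by $y$. For each of these finitely many systems, CRSC passes from $x^*$ to nearby solutions by Proposition 2.1(b). The error bound property does so by its definition. □

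## 4 Relationship with earlier MPEC-CQs

### 4.1 MPEC-CRSC, MPEC-quasinormality and branchwise conditions

**Theorem 4.1.** *MPEC-CRSC implies MPEC-MCRSC, and MPEC-quasinormality implies MPEC-MEB.*

The proof is in the appendix. The following example shows that neither implication can be reversed.

**Example 4.1.** (MPEC-MCRSC holds, while MPEC-CRSC, MPEC-quasinormality and the branchwise error bound fail.) In $\mathbb R^4$, take $x^*=0$, $m=1$ and
$$g(x)=(x_2,\ -x_1-x_2,\ x_2^2-x_1,\ x_3),\qquad H(x)=x_1,\qquad G(x)=x_1+x_3-x_4^2 .$$

For the M-system $g\le0$, $H=0$, the cone $K(0)$ in (2) is $\mathbb R^2\times\mathbb R_+\times\{0\}$. So $S$ indexes $H,g_1,g_2,g_3$. Their gradients span $\mathbb R^2\times\{0\}^2$ at every point, and CRSC holds. The M-system $g\le0$, $G=0$ satisfies MFCQ with the direction $(2,-1,-2,0)$. The M-system $g\le 0$, $H\ge0$, $G\ge0$ satisfies MFCQ with $d=(2,-1,-1,0)$. Thus MPEC-MCRSC holds.

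Since $\langle\nabla g_j(0),d\rangle<0$ for all $j$, we have $A_-(0)=\emptyset$ and $\mathcal B=\emptyset$. The relation $\nabla g_3(0)+\nabla H(0)=0$ is admissible in (H2), but the two gradients are independent when $x_2\ne0$. So MPEC-CRSC fails. The same relation violates MPEC-quasinormality, because $g_3>0$ and $H>0$ at $(t^3,t,0,0)$ for $0<t<1$.

Finally, the origin is the only solution of the branch $g\le0$, $H=0$, $G\ge0$, and the residual of this branch at $(0,0,0,t)$ is $t^2$. Hence the branch lacks the error bound property. No CQ that works by giving this property on every branch can hold here.

### 4.2 MPEC-MCRSC and MPEC-CCP

The MPEC-Cone Continuity Property (MPEC-CCP) is used in the convergence analysis of methods for MPECs; see [12, Section 4.2]. It holds at $x^*$ if
$$\limsup_{(x,z)\to(x^*,F(x^*))}\nabla F(x)^\top N_\Lambda(z)\subset\nabla F(x^*)^\top N_\Lambda(F(x^*)).$$
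The next result extends [12, Theorem 4.2].

**Theorem 4.2.** *MPEC-MCRSC implies MPEC-CCP.*

*Proof.* The cone (2) of the M-system $\sigma$ is $K_\sigma(x)=\nabla F(x)^\top N_{\Gamma_\sigma}(F(x^*))$. By Lemma 3.1(b), for $z\in\Lambda$ near $F(x^*)$ we have $\nabla F(x)^\top N_\Lambda(z)\subset\bigcup_{\sigma\in\Sigma(x^*)}K_\sigma(x)$, with equality for $z=F(x^*)$. The union is finite, so Proposition 2.1(d) completes the proof. □

## 5 Applications to error bounds

### 5.1 From the M-systems to the MPEC

We begin with an abstract statement, whose proof has two steps. The first turns an error bound into a gradient inequality. For standard systems and order $1$, the equivalence of these two properties appears in Andreani, Haeser, Prado and Secchin [17]. The second step is the classical descent argument of Ioffe [18]; see also Gfrerer [19]. Our observation is that the first step needs only convex sets that reproduce the regular normals of $D$. These sets need not be contained in $D$.

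**Proposition 5.1.** *Let $D\subset\mathbb R^s$ be closed, $\Phi:\mathbb R^n\to\mathbb R^s$ and $\Phi(x^*)\in D$. Let $\mathcal F$ be a finite family of closed convex sets containing $\Phi(x^*)$. Suppose that for all $z\in D$ near $\Phi(x^*)$ and all $\lambda\in\widehat N_D(z)$, some $\Gamma\in\mathcal F$ satisfies $z\in\Gamma$ and $\lambda\in N_\Gamma(z)$. Assume that either $\gamma=1$ and $\Phi$ is $C^1$, or $1/2<\gamma<1$ and $\Phi$ is $C^{1,1}$.*

*If every system $\Phi(x)\in\Gamma$, $\Gamma\in\mathcal F$, has an error bound of order $\gamma$ with constant $\kappa$ at $x^*$, then $\Phi(x)\in D$ has one of order $\gamma$ with any constant $\kappa'>\kappa/\gamma$.*

*Proof.* Put $\rho(x):=\operatorname{dist}(\Phi(x),D)$, and fix $\theta\in(0,1)$ with $\kappa'\gamma\theta>\kappa$.

*Step 1.* We claim that there is $\delta>0$ with the following property. If $x\in\mathbb B(x^*,\delta)$, $\rho:=\rho(x)>0$, $z$ is a projection of $\Phi(x)$ onto $D$ and $\lambda:=(\Phi(x)-z)/\rho$, then
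$$\|\nabla\Phi(x)^\top\lambda\|\ge\frac{\theta}{\kappa}\,\rho^{1-\gamma}.\tag{3}$$

As $x\to x^*$, we have $\rho\to0$ and $z\to\Phi(x^*)$. Since $\lambda\in\widehat N_D(z)$, there is $\Gamma\in\mathcal F$ with $z\in\Gamma$ and $\lambda\in N_\Gamma(z)$. Then $\operatorname{dist}(\Phi(x),\Gamma)\le\rho$. Hence some $\bar x$ satisfies $\Phi(\bar x)\in\Gamma$ and $\|\bar x-x\|\le\kappa\rho^\gamma$. By convexity, $\langle\lambda,\Phi(\bar x)-z\rangle\le0$. Therefore
$$\rho=\langle\lambda,\Phi(x)-z\rangle\le\langle\lambda,\Phi(x)-\Phi(\bar x)\rangle\le\kappa\rho^\gamma\|\nabla\Phi(x)^\top\lambda\|+R,$$
where $R:=\|\Phi(\bar x)-\Phi(x)-\nabla\Phi(x)(\bar x-x)\|$.

If $\gamma=1$, then $R\le\kappa\rho\max_{y\in[x,\bar x]}\|\nabla\Phi(y)-\nabla\Phi(x)\|$. If $1/2<\gamma<1$ and $L$ is a Lipschitz constant of $\nabla\Phi$ near $x^*$, then $R\le\frac L2\kappa^2\rho^{2\gamma}$. In both cases $R\le(1-\theta)\rho$ once $\delta$ is small, and (3) follows.

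*Step 2.* Let $x$ be so close to $x^*$ that $\|x-x^*\|+\kappa'\rho(x)^\gamma<\delta$. The continuous coercive function $\kappa'\rho(\cdot)^\gamma+\|\cdot-x\|$ has a minimizer $y$. Comparison with $x$ gives $\|y-x\|\le\kappa'\rho(x)^\gamma$, so $y\in\mathbb B(x^*,\delta)$. It remains to show that $\rho(y)=0$.

Suppose that $\rho(y)>0$, and define $z$ and $\lambda$ at $y$ as in Step 1. We have $\rho(\cdot)\le\|\Phi(\cdot)-z\|$, with equality at $y$. So $y$ also minimizes $\kappa'\|\Phi(\cdot)-z\|^\gamma+\|\cdot-x\|$. The first term is differentiable at $y$, and the second is $1$-Lipschitz. Thus
$$\kappa'\gamma\rho(y)^{\gamma-1}\|\nabla\Phi(y)^\top\lambda\|\le1 .$$
By (3), the left side is at least $\kappa'\gamma\theta/\kappa>1$, a contradiction. □

**Theorem 5.2.** *Let $x^*\in\Omega$. Assume that either $\gamma=1$, or $1/2<\gamma<1$ and $F$ is $C^{1,1}$. If every M-system at $x^*$ has an error bound of order $\gamma$ with constant $\kappa$ at $x^*$, then for every $\kappa'>\kappa/\gamma$,*
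$$\operatorname{dist}(x,\Omega)\le\kappa'\operatorname{dist}(F(x),\Lambda)^\gamma\quad\text{for all $x$ near }x^*.$$

*Proof.* By Lemma 3.1(a), Proposition 5.1 applies with $\Phi=F$, $D=\Lambda$ and $\mathcal F=\{\Gamma_\sigma:\sigma\in\Sigma(x^*)\}$. □

The error bound property is a CQ for M-stationarity [2]. Together with Theorem 4.1, this gives the next corollary.

**Corollary 5.3.** *For $C^1$ data, at every feasible point and without strict complementarity,*
$$\text{MPEC-CRSC}\ \Longrightarrow\ \text{MPEC-MCRSC}\ \Longrightarrow\ \text{MPEC-MEB}\ \Longrightarrow\ \text{error bound property}.$$
*In particular, MPEC-MCRSC and MPEC-MEB are CQs for M-stationarity.*

*Remark 2.* The last implication is also strict. For $x_1x_2\le0$, $0\le x_1\perp x_2\ge0$, both branches have the error bound property at the origin, but the M-system $x_1x_2\le0$, $x_1\ge0$, $x_2\ge0$ does not. In view of Example 4.1, MPEC-MEB and the branchwise condition are independent. Proposition 5.1 covers both.

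*Remark 3.* Orders strictly between $1/2$ and $1$ occur for polynomial data. The system $s\le t^4$, $t^2s\le0$ has solution set $\{s\le0\}$. For $s>0$ its residual is at least $\min\{s/2,\,s^{3/2}/\sqrt2\}$, and it equals $s^{3/2}$ when $s=t^4$. So its best order at the origin is $2/3$.

### 5.2 The families of standard systems that yield an error bound

Let $D\subset\mathbb R^s$ be a nonempty finite union of polyhedral cones, such as $\mathcal C^m$. Let $\mathcal F$ be a nonempty finite family of polyhedral cones in $\mathbb R^s$. Given $\Phi=(g,h,\Psi):\mathbb R^n\to\mathbb R^p\times\mathbb R^q\times\mathbb R^s$ and a closed set $X\subset\mathbb R^s$, consider the system
$$\mathrm{Sys}(X):\qquad g(x)\le0,\quad h(x)=0,\quad\Psi(x)\in X .$$
We call $g\le0$, $h=0$ the *side constraints*.

**Definition 5.1.** The family $\mathcal F$ *transfers order $\gamma$ to $D$* if the following holds for all $n,p,q$ and every $C^{1,1}$ mapping $\Phi$ with $\Phi(0)=0$. Whenever each $\mathrm{Sys}(\Gamma)$, $\Gamma\in\mathcal F$, has an error bound of order $\gamma$ at $0$, so does $\mathrm{Sys}(D)$.

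Consider the next conditions.

(N) For every $z\in D$ and $\lambda\in\widehat N_D(z)$, some $\Gamma\in\mathcal F$ satisfies $z\in\Gamma$ and $\lambda\in N_\Gamma(z)$.

(S) For every convex set $E$ that meets $D$, some $\Gamma\in\mathcal F$ satisfies $\emptyset\ne\Gamma\cap E\subset D$.

(P) For every $z\in D$, some $\Gamma\in\mathcal F$ satisfies $z\in\Gamma\subset D$.

**Theorem 5.4.** *Let $D$ and $\mathcal F$ be as above.*

*(a) For $1/2<\gamma\le1$, the family $\mathcal F$ transfers order $\gamma$ to $D$ if and only if (N) holds.*

*(b) It transfers order $1/2$ to $D$ if and only if (S) holds.*

*(c) For $0<\gamma<1/2$, it transfers order $\gamma$ to $D$ if and only if (P) holds.*

*Moreover, if (N) fails, there is a $C^\infty$ mapping $\Phi$ with $\Phi(0)=0$ for which every $\mathrm{Sys}(\Gamma)$ has the error bound property at $0$, while $\mathrm{Sys}(D)$ has no error bound of any order there.*

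*Proof.* Here we prove that the conditions are sufficient. Their necessity and the last assertion are proved in the appendix.

Let $Y:=\mathbb R^p_-\times\{0\}^q$. Each condition passes from $(D,\mathcal F)$ to $(Y\times D,\{Y\times\Gamma\}_{\Gamma\in\mathcal F})$. This is clear for (N) and (P). For (S), given a convex set $E$ that meets $Y\times D$, apply (S) to the convex set $\{z:(a,z)\in E\text{ for some }a\in Y\}$. We may therefore absorb the side constraints and write the systems as $\Phi(x)\in D$ and $\Phi(x)\in\Gamma$.

Sufficiency in (a) is now Proposition 5.1. Under (P), for each $x$ some member $\Gamma\subset D$ contains a projection of $\Phi(x)$ onto $D$. The error bound for that member gives sufficiency in (c).

Assume (S). Let $\kappa$ be a common constant for the error bounds of order $1/2$, and let $L$ be a Lipschitz constant of $\nabla\Phi$, all valid on a ball $U$ around $0$. Put
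$$c_0:=0,\qquad c_{k+1}:=c_k+\kappa(1+Lc_k^2)^{1/2},\qquad M:=|\mathcal F|.$$
Take $x$ with residual $r:=\operatorname{dist}(\Phi(x),D)$, so close to $0$ that $\mathbb B(x,c_M\sqrt r)\subset U$. Let $x_0:=x$, and let $z_0$ be a projection of $\Phi(x)$ onto $D$.

Suppose that for some $k\ge0$ we have distinct members $\Gamma_1,\dots,\Gamma_k$ and points $x_1,\dots,x_k\in\mathbb B(x,c_k\sqrt r)$ with $z_l:=\Phi(x_l)\in\Gamma_l$. The set $E:=\operatorname{conv}\{z_0,\dots,z_k\}$ meets $D$ at $z_0$. By (S), some $\Gamma\in\mathcal F$ satisfies $\emptyset\ne\Gamma\cap E\subset D$. There are two cases.

1. Case: $\Gamma=\Gamma_l$ for some $1\le l\le k$. Then $z_l\in\Gamma\cap E\subset D$. Hence $\operatorname{dist}(x,\Phi^{-1}(D))\le\|x-x_l\|\le c_M\sqrt r$, and we stop.

2. Case: $\Gamma\notin\{\Gamma_1,\dots,\Gamma_k\}$. Choose a convex combination $\sum_{l=0}^k\alpha_lz_l\in\Gamma$ and put $x':=\sum_{l=0}^k\alpha_lx_l\in\mathbb B(x,c_k\sqrt r)$. On this ball, $\Phi$ differs from its linearization at $x$ by at most $\frac L2c_k^2r$. Thus $\|\Phi(x')-\sum_l\alpha_l\Phi(x_l)\|\le Lc_k^2r$. Since $\|\Phi(x_0)-z_0\|=r$, we get
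$$\operatorname{dist}(\Phi(x'),\Gamma)\le(1+Lc_k^2)\,r .$$
The error bound for $\Gamma$ gives $x_{k+1}\in\mathbb B(x,c_{k+1}\sqrt r)$ with $\Phi(x_{k+1})\in\Gamma$. We continue with $\Gamma_{k+1}:=\Gamma$.

The second case occurs at most $M$ times, so the first is eventually reached. This proves sufficiency in (b). □

The three conditions differ already for one complementarity constraint.

**Example 5.1.** Let $D=\mathcal C$. The branches $\{0\}\times\mathbb R_+$ and $\mathbb R_+\times\{0\}$ satisfy (P).

The family $\{\{0\}\times\mathbb R_+,\ \mathbb R\times\{0\}\}$ violates (P) at $(1,0)$, but satisfies (S). Indeed, let $E$ be convex and meet $\mathcal C$. If $E$ meets the first member, that member works. Otherwise $E\cap(\mathbb R\times\{0\})$ is an interval that meets $\mathcal C$ and misses the origin, so it lies in $\mathcal C$.

The family $\{\mathcal C_1,\mathcal C_2,\mathcal C_3\}$ satisfies (N) by the proof of Lemma 3.1, and it clearly violates (P). It also violates (S). The triangle with vertices $(0,-1)$, $(-1,0)$, $(1,1)$ contains the origin, and each $\mathcal C_i$ contains a vertex, which is outside $\mathcal C$. Hence Theorem 5.2 is false for every $\gamma\le1/2$, even with $m=1$ and with an arbitrary constant.

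**Corollary 5.5.** *A family that transfers some order to $\mathcal C^m$ has at least $2^m$ members. No proper subfamily of the $3^m$ cones $\prod_i\mathcal C_{\sigma_i}$ transfers any order to $\mathcal C^m$.*

*Proof.* By the last assertion of Theorem 5.4, (N) is necessary for every order.

Let $z$ be one of the $2^m$ vectors whose pairs are all $(1,0)$ or $(0,1)$, and put $\lambda:=(1,\dots,1)-z\in\widehat N_{\mathcal C^m}(z)$. A member provided by (N) for $(z,\lambda)$ contains $z$ and lies in $\{y:\langle\lambda,y\rangle\le0\}$. It therefore contains none of the other such vectors. This gives $2^m$ distinct members.

Given $\sigma$, let the $i$-th pairs of $z$ and $\lambda$ be $(0,1)$ and $(1,0)$ if $\sigma_i=1$; $(1,0)$ and $(0,1)$ if $\sigma_i=2$; and $(0,0)$ and $(-1,-1)$ if $\sigma_i=3$. Then $\lambda\in\widehat N_{\mathcal C^m}(z)$, and $\prod_i\mathcal C_{\sigma_i}$ is the only one of the $3^m$ cones that can serve in (N). □

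## 6 Conclusions

For $C^1$ data, the error bound property of an MPEC follows from that of its M-systems. This removes strict complementarity from the error bound theorem of [12] and replaces MPEC-CRSC by strictly weaker, locally preserved conditions. These conditions are sufficient, and they are not necessary for an individual problem. As a general criterion, however, the reduction cannot omit any M-system, and for $C^{1,1}$ data it works exactly for the orders in $(1/2,1]$. Theorem 5.4 describes all other reductions to finitely many polyhedral cones, for any finite union of such cones.

## Appendix

**Proof of Theorem 4.1.** By Lemma 3.1(b), MPEC-quasinormality implies that every M-system is quasinormal. Proposition 2.1(c) then gives MPEC-MEB.

Now assume MPEC-CRSC and fix $\sigma\in\Sigma(x^*)$. Define two subfamilies of $\mathcal S_1$:

- $\mathcal Q$ consists of $-H_i$ for $i\in\mathcal J(x^*)$ with $\sigma_i=1$, and of $-G_i$ for $i\in\mathcal J(x^*)$ with $\sigma_i=2$;
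- $\mathcal R$ consists of $g_j$ for $j\in A(x^*)\setminus A_-(x^*)$, and of $-H_i,-G_i$ for $\sigma_i=3$.

Up to the signs of the equalities, the active constraints of the M-system $\sigma$ are the members of $\mathcal S_0\cup\mathcal Q\cup\mathcal R$. Consider the auxiliary standard system
$$c(x)=0\quad(c\in\mathcal S_0\cup\mathcal Q),\qquad c(x)\le0\quad(c\in\mathcal R).\tag{4}$$
Every linear relation among the gradients of $\mathcal B\cup\mathcal Q\cup\mathcal R$ with nonnegative coefficients on $\mathcal R$ obeys the sign rules of (H2). Indeed, $u_iv_i=0$ when $\sigma_i\in\{1,2\}$, and $u_i,v_i\ge0$ when $\sigma_i=3$.

Choose $\mathcal Q'\subset\mathcal Q$ so that the gradients of $\mathcal B\cup\mathcal Q'$ at $x^*$ form a basis for the span of those of $\mathcal S_0\cup\mathcal Q$. They remain independent near $x^*$. By (H1), they span the gradients of $\mathcal S_0$ there. For $c\in\mathcal Q\setminus\mathcal Q'$, condition (H2) with $\mathcal T=\mathcal Q'\cup\{c\}$ shows that they also span $\nabla c$ near $x^*$. So the equality gradients of (4) have constant rank.

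The second requirement of RCPLD for (4) follows from (H2) with $\mathcal T=\mathcal Q'\cup\mathcal R'$, where $\mathcal R'\subset\mathcal R$. Thus (4) satisfies RCPLD, and hence CRSC by Proposition 2.1(a).

Apart from inactive constraints, (4) differs from the M-system only in treating $g_j$, $j\in A_-(x^*)$, as equalities. For these $j$, the definition of $A_-(x^*)$ shows that $-\nabla g_j(x^*)$ already belongs to the cone $K(x^*)$ of the M-system. The two systems therefore have the same cone $K(x^*)$ and the same set $S$ in (2). Hence the M-system satisfies CRSC. □

**Proof of Theorem 5.4 (necessity).** We give three constructions. In each of them $x=(t,y)$ is near the origin, and $r\le1$ is the residual at $x$ of the system $\mathrm{Sys}(\Gamma)$ under consideration. The letter $C$ denotes constants independent of $x$ and of the parameter $\varepsilon\in(0,1]$ used below. Constants $C_\varepsilon$ may depend on $\varepsilon$. The origin solves every system.

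**1. Case: (N) fails at $(z,\lambda)$.** The vector $\lambda$ is normal at $z$ to every polyhedral piece of $D$ that contains $z$. Hence $\langle\lambda,z\rangle=0$, and there is $\eta>0$ with
$$\langle\lambda,y\rangle\le0\quad\text{for all }y\in D\cap\mathbb B(z,\eta).\tag{5}$$
Decrease $\eta$ so that $\mathbb B(z,\eta)$ misses every member of $\mathcal F$ that does not contain $z$. Take a $C^\infty$ function $\chi\ge0$ supported in this ball, with $\chi(z)=1$. On $\mathbb R\times\mathbb R^s$ define
$$\varphi(t,y):=\begin{cases}e^{-1/t}\chi(y/t),&t>0,\\0,&t\le0,\end{cases}\qquad h(t,y):=\langle\lambda,y\rangle-\varphi(t,y),\qquad\Psi(t,y):=y,$$
with no inequality constraints. These functions are $C^\infty$, and the global Lipschitz constant $\ell(t)$ of $\varphi(t,\cdot)$ tends to $0$ as $t\to0$.

By (5), the open cone $\{\varphi>0\}$ contains no solution of $\mathrm{Sys}(D)$. It contains $(1,z)$. So, for $t>0$, the distance from $(t,tz)$ to the solution set is at least a positive multiple of $t$. The residual at that point is $e^{-1/t}$. Thus $\mathrm{Sys}(D)$ has no error bound of any order.

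Fix $\Gamma\in\mathcal F$. Since $h$ is locally Lipschitz, we may first project $y$ onto $\Gamma$. It then suffices to find, for $y\in\Gamma$, a point $y'\in\Gamma$ with $h(t,y')=0$ and $\|y'-y\|\le C|h(t,y)|$. By Hoffman's error bound for linear systems [20], there is $\kappa_0>0$ such that every $y\in\Gamma$ admits $y^\circ\in\Gamma$ with
$$\langle\lambda,y^\circ\rangle=0,\qquad\|y-y^\circ\|\le\kappa_0|\langle\lambda,y\rangle|.$$

If $z\notin\Gamma$, then $\varphi(t,\cdot)$ vanishes on $\Gamma$, and $y'=y^\circ$ works.

If $z\in\Gamma$, then $\lambda\notin N_\Gamma(z)$, so some $w\in\Gamma$ has $\langle\lambda,w\rangle=1$. Let $|t|$ be so small that $\ell(t)\max\{\kappa_0,\|w\|\}\le1/2$.

(a) Sub-case: $h(t,y)<0$. Along the ray $y+\tau w\in\Gamma$, $\tau\ge0$, the derivative of $h(t,\cdot)$ is at least $1/2$. So a zero occurs at some $\tau\le2|h(t,y)|$.

(b) Sub-case: $h(t,y)>0$. Then $a:=\langle\lambda,y\rangle>0$. Along the segment $y+\tau(y^\circ-y)\in\Gamma$, $0\le\tau\le1$, the derivative of $h(t,\cdot)$ is at most $-a/2$. Moreover, $h(t,y^\circ)\le0$. So a zero occurs on the segment at some $\tau\le2h(t,y)/a$. Its distance from $y$ is at most $2\kappa_0h(t,y)$.

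Hence every $\mathrm{Sys}(\Gamma)$ has an error bound of order $1$, and so of every order in $(0,1]$. This proves necessity in part (a) and the last assertion of the theorem.

**2. Case: (S) fails for a convex set $E$, and $\gamma=1/2$.** Choose $w_0\in E\cap D$. Choose also $w_1,\dots,w_N\in E\setminus D$, with $N\ge0$, so that every member of $\mathcal F$ that meets $E$ contains one of them. Put $W:=\operatorname{conv}\{w_0,\dots,w_N\}\subset E$. For $y=(y_0,\dots,y_N)$, let $\Psi(t,y):=\sum_iy_iw_i$ and impose the side constraints
$$y\ge0,\qquad\sum_{i=0}^Ny_i=t^2,\qquad y_0^2=0,\qquad y_iy_j=0\quad(1\le i<j\le N).$$
Their nonzero solutions are the points $(t,t^2e_i)$ with $t\ne0$ and $i\ge1$, where $e_0,\dots,e_N$ are the unit vectors. At these points $\Psi=t^2w_i\notin D$. So the origin is the only solution of $\mathrm{Sys}(D)$. The residual of $\mathrm{Sys}(D)$ at $(t,t^2e_0)$ is $t^4$, and therefore it has no error bound of order $1/2$.

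Fix $\Gamma\in\mathcal F$. Let $y^+$ be the positive part of $y$ and $b:=\sum_iy_i^+$. Then $\|y-y^+\|\le r$ and $|b-t^2|\le Cr$. In particular, $\|y\|\le C(t^2+r)$.

Suppose first that $\Gamma\cap W=\emptyset$. Since $W$ is compact, $\operatorname{dist}(W,\Gamma)>0$. As $\sum_iy_i^+w_i\in bW$, we have $b\operatorname{dist}(W,\Gamma)\le Cr$. Hence $t^2+\|y\|\le Cr$, and the origin is within $C\sqrt r$ of $x$.

Otherwise $w_k\in\Gamma$ for some $k\ge1$, and there are two sub-cases.

(a) Sub-case: $r\ge\varepsilon t^4$. The solution $(t,t^2e_k)$ is within $C(t^2+r)\le C_\varepsilon\sqrt r$ of $x$.

(b) Sub-case: $r<\varepsilon t^4$. Let $j$ maximize $|y_j|$ over $1\le j\le N$. The quadratic constraints give $|y_i|\le\sqrt r$ for all $i\ne j$, including $i=0$. So $\|y-t^2e_j\|\le C\sqrt r$, and
$$t^2\operatorname{dist}(w_j,\Gamma)\le C\sqrt r\le C\sqrt\varepsilon\,t^2 .$$
Fix $\varepsilon$ so that $C\sqrt\varepsilon$ is smaller than each positive number among the $\operatorname{dist}(w_i,\Gamma)$. Then $w_j\in\Gamma$, and $(t,t^2e_j)$ is a solution within $C\sqrt r$ of $x$.

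Thus every $\mathrm{Sys}(\Gamma)$ has an error bound of order $1/2$. This proves necessity in part (b).

**3. Case: (P) fails at $w_0\in D$, and $\gamma<1/2$.** No member that contains $w_0$ is a subset of $D$. Choose $w_1,\dots,w_N\notin D$, with $N\ge0$, so that each such member contains one of them. Put $\beta:=1/\gamma>2$ and $a:=|t|^{\beta/2}$. Let $\Psi(t,y):=\sum_{i=0}^Ny_i^2w_i$ and impose the side constraints
$$\|y\|^2=|t|^\beta,\qquad|y_0|^\beta=0,\qquad y_iy_j=0\quad(0\le i<j\le N).$$
All data are $C^2$. The nonzero solutions of the side constraints are $(t,\pm ae_i)$ with $t\ne0$ and $i\ge1$. At these points $\Psi=a^2w_i\notin D$, so the origin is the only solution of $\mathrm{Sys}(D)$. At $(t,ae_0)$ its residual is $a^\beta$, and $(a^\beta)^\gamma=a=o(|t|)$. Hence $\mathrm{Sys}(D)$ has no error bound of order $\gamma$.

Fix $\Gamma\in\mathcal F$, and note that $\|y\|^2\le a^2+r$ and $\sqrt r\le r^\gamma$.

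(a) Sub-case: $r\ge\varepsilon a^2$. Then $|t|=a^{2\gamma}\le(r/\varepsilon)^\gamma$ and $\|y\|\le C_\varepsilon\sqrt r$. So the origin is within $C_\varepsilon r^\gamma$ of $x$.

(b) Sub-case: $r<\varepsilon a^2$. Let $j$ maximize $|y_j|$ over $0\le j\le N$. Then $y_i^2\le r$ for $i\ne j$, and
$$(|y_j|-a)^2\le|y_j^2-a^2|\le(N+1)r .$$
Hence $y$ is within $C\sqrt r$ of one of the points $\pm ae_j$, and $\|\Psi(x)-a^2w_j\|\le Cr$. It follows that $\operatorname{dist}(w_j,\Gamma)\le C\varepsilon$. Fix $\varepsilon$ so small that these estimates force $w_j\in\Gamma$ and $|y_j|\ge a/2$.

If $j\ge1$, one of the points $(t,\pm ae_j)$ is a solution within $C\sqrt r$ of $x$. If $j=0$, then $w_0\in\Gamma$, so $w_k\in\Gamma$ for some $k\ge1$. In addition, $r\ge|y_0|^\beta\ge(a/2)^\beta$, that is, $a\le2r^\gamma$. The solution $(t,ae_k)$ is then within $\|y\|+a\le3a\le6r^\gamma$ of $x$.

Thus every $\mathrm{Sys}(\Gamma)$ has an error bound of order $\gamma$. This proves necessity in part (c). □
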